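\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A cubic law for recovering sparse circle diffeomorphisms from one orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how long a quasi-periodic circle map must be observed before compressed sensing can identify it. Near almost every analytic circle diffeomorphism with a positive invariant density, all maps with $s$ Fourier modes of frequency at most $N$ are stably recovered by $\ell_1$-minimization from $s^3\operatorname{polylog}N$ consecutive states. The exponent $3$ is optimal: below it $\ell_1$-minimization fails for every initial state, and no method is stable. For randomly placed modes with random phases, a number of states near-linear in $s$ suffices. The main ingredient is a bound of order $M^{2/3}$, up to logarithms, for exponential sums of arbitrarily high frequency along a typical orbit of length $M$.
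\end{abstract}

\section{Introduction}

A common way to infer the law of a dynamical system from data is to expand it in a large dictionary and to look for an expansion with few terms \cite{BPK}. Each observed transition gives one linear equation for the coefficients. If the states were independent samples, compressed sensing \cite{FR} would recover $s$ terms out of $N$ from $s\operatorname{polylog}N$ equations. Along a trajectory, however, the first state determines all the others.

The existing guarantees restore some form of independence. They use many randomly initialized trajectories \cite{STW}, or they assume weak dependence or fast mixing \cite{HSTW,PRS}. For topologically transitive systems one also knows that an infinite trajectory determines the law \cite{Sh}, but this says nothing about its required length.

Krahmer, K\"uhn and Sissouno \cite{KKS} suggested that ergodicity should be able to replace randomness. Their test case is a sparse circle map with an invariant density bounded from below, and their motivating examples are diffeomorphisms with irrational rotation number. They obtain the restricted eigenvalue condition from a near-linear number of samples by applying a theorem of Rudelson and Zhou \cite{RZ}. That theorem requires independent rows, so the argument covers independent draws from the invariant measure and leaves consecutive states open. For the diffeomorphisms in question the difference is substantial. They have zero entropy and their correlations do not decay, so discarding intermediate states does not bring us closer to independence. For a rigid rotation the restricted eigenvalue stays small until the number of states is of order $N$.

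In this paper we show that compressed sensing nevertheless works along the orbit of a typical nonlinear diffeomorphism, and that its cost is \emph{cubic} in the sparsity. More precisely, $s^3\operatorname{polylog}N$ consecutive states suffice for all sparse maps near a typical diffeomorphism (Theorems \ref{thm:sums} and \ref{thm:upper}), and the power $s^3$ is necessary (Theorem \ref{thm:lower}). The near-linear law is therefore false for consecutive states. It remains true for most sparse perturbations (Theorem \ref{thm:random}).

The exponent comes from the maximum of the invariant density. The linearizing coordinate has an inflection point there. Consequently, in a window of width $M^{-1/3}$, the first $M$ states lie close to an arithmetic progression, and aliasing occurs. About $M^{1/3}$ Fourier modes are enough to localize a function to this window.

The harder task is to show that nothing worse happens at any frequency, including frequencies larger than every power of $M$. For designed sampling sets one can use algebraic exponential sum estimates \cite{Xu}, but an orbit has no such structure. We show instead that only a few arcs at each scale can carry a large partial sum. This reduction is in the spirit of the multilinear method of Bourgain and Guth \cite{BG}. It leads to counting approximate solutions of power sum equations, for which we use Newton's identities, as is classical for Vinogradov's system; see \cite{GGPRY} for a related count of near-solutions.

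\section{Statement of problem}

Let $\T=\R/\Z$ and $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\Z$. We identify circle maps with their lifts to $\R$. A diffeomorphism that preserves orientation has degree one, so we impose sparsity on its displacement. Let $\Sigma_{s,N}$ be the set of real maps
\[
g(x)=x+\sum_{|n|\le N}a_n\,e(nx)
\]
with at most $s$ nonzero coefficients. The orbit $y_k=g^k(x_0)$ is observed for $0\le k\le M$, possibly with an error in every state. That is, we are given numbers $\tilde y_k$ with $|\tilde y_k-y_k|\le\eta$. From these we form
\[
G=\big(e(n\tilde y_k)\big)_{0\le k<M,\ |n|\le N},\qquad
d=(\tilde y_{k+1}-\tilde y_k)_{0\le k<M}.
\]
For $\eta=0$ we have $d=Ga$. We estimate $a$ by basis pursuit,
\begin{equation}\label{BP}\tag{BP}
\min_{z\in\C^{2N+1}}\|z\|_1\quad\text{subject to}\quad\|Gz-d\|_2\le\kappa\eta\sqrt M,
\end{equation}
where $\kappa$ is a fixed constant.

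We study sparse maps close to a reference diffeomorphism $f$, which the algorithm does not know. As in \cite{KKS}, we assume that $f$ has an invariant probability density $h\ge\xi>0$. The function $F(x)=\int_0^xh$ then satisfies $F\circ f=F+\alpha$, where $\alpha=\rot(f)$ is the rotation number. By induction, the orbit of any map $g$ satisfies
\begin{equation}\label{drift}
|F(y_k)-F(x_0)-k\alpha|\le k\,\|h\|_\infty\|g-f\|_\infty .
\end{equation}

Some reference maps must be excluded. If $f(x)=x+\alpha$, there is $1\le n\le N$ with $\|n\alpha\|\le1/N$. Along an orbit of $f$, the columns $0$ and $n$ then agree up to a phase and an entrywise error $2\pi M/N$.

To say what we mean by a typical map, fix any orientation-preserving real analytic diffeomorphism $f_0$ and any $\theta\in(0,1)$. Let $\varepsilon_0>0$ satisfy $4\pi\varepsilon_0\sum_{l\ge1}l\theta^l<\min f_0'$. Consider the diffeomorphisms
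\begin{equation}\label{family}
f(x)=f_0(x)+\omega+\sum_{l\ge1}\big(u_l\cos2\pi lx+u_{-l}\sin2\pi lx\big).
\end{equation}
We take $\omega$ and $x_0$ uniformly from $[0,1]$ and $u_l$ uniformly from $[-\varepsilon_0\theta^{|l|},\varepsilon_0\theta^{|l|}]$, all independently. ``Almost every'' refers to this product of Lebesgue measures. The maps with a positive invariant density have positive measure in this family \cite{H77,H79}.

Finally, $\cD$ denotes the set of $\alpha\in\R$ for which there is $c>0$ with
\[
\|k\alpha\|\ge\frac{c}{k\log^2(2k)}\qquad\text{for all }k\ge1.
\]
Its complement is a null set by the Borel--Cantelli lemma.

\section{Recovery estimates for circle diffeomorphisms}

We use the restricted eigenvalue condition of \cite{BRT}, on which the Lasso estimates of \cite{KKS} rest.

\begin{definition}
The matrix $G$ satisfies the \emph{RE condition of order $s$ with constant $\gamma>0$} if $M^{-1/2}\|Gv\|_2\ge\gamma\|v_S\|_2$ whenever $|S|\le s$ and $\|v_{S^c}\|_1\le3\|v_S\|_1$.
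\end{definition}

The next property of an orbit takes the place of independence.

\begin{definition}
Let $f$ be an analytic diffeomorphism with $\rot(f)\in\cD$ and with a positive analytic invariant density $h$. Put $x_k=f^k(x_0)$. The pair $(f,x_0)$ is \emph{incoherent} if there is $C$ such that
\begin{equation}\label{sums}
\Big|\sum_{k=0}^{M-1}e(nx_k)-M\int_\T e(nx)h(x)\,dx\Big|\le C\,M^{2/3}(\log M)^4\log(M+|n|)
\end{equation}
for all $M\ge2$ and all $n\in\Z$.
\end{definition}

\begin{theorem}\label{thm:sums}
For almost every $(f,x_0)$ the following holds. If $f$ has an invariant density bounded below by a positive constant, then $(f,x_0)$ is incoherent.
\end{theorem}

This yields a recovery guarantee that is uniform over supports and coefficients.

\begin{theorem}\label{thm:upper}
Let $(f,x_0)$ be incoherent, $\xi=\min h$ and $\kappa\ge2+\|f'\|_\infty$. There are $C,c>0$, depending only on $(f,x_0)$, with the following property. Let $3\le M\le N$ and
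\begin{equation}\label{cubic}
M\ge C\,s^3(\log N)^3(\log M)^{12}.
\end{equation}
Let $g\in\Sigma_{s,N}$ and $\eta\ge0$ satisfy
\begin{equation}\label{near}
\|g-f\|_\infty\le\frac{c}{sMN},\qquad\eta\le\frac{c}{sN}.
\end{equation}
Then $G$ satisfies the RE condition of order $s$ with constant $\sqrt{\xi/2}$, and every solution $\hat a$ of \eqref{BP} obeys
\[
\|\hat a-a\|_2\le3\kappa\,\xi^{-1/2}\eta .
\]
In particular, exact data give exact recovery.
\end{theorem}

Since $f$ is analytic, $O(\log N)$ modes approximate it within \eqref{near}. The remaining frequencies of $g$ are arbitrary, and they may depend on $f$ and $x_0$. Their coefficients have to be small, as high-frequency coefficients of a diffeomorphism always are. For example, \eqref{near} admits every perturbation $q$ with $\|q''\|_\infty\le1$ whose frequencies exceed $C\sqrt{sMN}$ in modulus.

The converse needs no genericity assumption.

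\begin{theorem}\label{thm:lower}
Let $f$ be an orientation-preserving circle diffeomorphism with irrational rotation number $\alpha$ and a positive invariant density $h\in C^2$. There is $C$, depending only on $h$, with the following property. Let $M\ge1$, $\Delta=\min_{1\le k\le M}\|k\alpha\|$ and $N\ge CM/\Delta$. Let $g_0\in\Sigma_{s_0,N/4}$ satisfy $\|g_0-f\|_{C^1}\le1/N$.
\begin{enumerate}
\item[(a)] There is a real trigonometric polynomial $q$ of degree at most $N$, with at most $CM^{1/3}$ terms, such that the following holds for all small $t>0$ and every $x_0$. The coefficient vector of the diffeomorphism $g=g_0+tq$ does not solve \eqref{BP} with $\eta=0$. In particular, the RE condition of order $s_0+CM^{1/3}$ fails for every constant $\gamma>0$.
\item[(b)] For every $x_0$ and every integer $1\le J\le M$ there is a real trigonometric polynomial $q$ of degree at most $N$, with at most $CJ^2M^{1/3}$ terms and $\|q\|_\infty=1$, such that for $0<t\le N^{-2}$
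\[
\max_{0\le k\le M}\big|(g_0+tq)^k(x_0)-g_0^k(x_0)\big|\le CM4^{-J}t .
\]
\end{enumerate}
\end{theorem}

If $f$ is itself sparse, like an Arnold map, one can take $g_0=f$. If $f$ is analytic, one can take a Fourier truncation with $s_0=O(\log N)$. For small $t$ the maps in Theorem \ref{thm:lower} then satisfy \eqref{near}, so the two theorems concern the same class. For $\alpha\in\cD$ the condition on $N$ holds once $N\ge CM^2\log^2(2M)$.

Part (b) applies to all algorithms. Two maps at distance $t$ can produce the same data at error level $\eta=CM4^{-J}t$, so every method amplifies errors by at least $4^J/(2CM)$. If $s\ge2s_0$ and $M\asymp s^3/(\log s)^7$, this factor exceeds every power of $s$. Part (a) also shows that the exponent $2/3$ in \eqref{sums} cannot be lowered for any incoherent pair: otherwise the proof of Theorem \ref{thm:upper} with $N=M^3$ would contradict it.

The perturbations in Theorem \ref{thm:lower} are highly structured. For random ones the near-linear law holds.

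\begin{theorem}\label{thm:random}
Let $(f,x_0)$ be incoherent and $0<\delta<1$. There are $C_0=C_0(f)$ and $C=C(f,x_0,\delta)$ with the following property. Assume
\[
M\ge C\big(s\log N+(\log N)^{18}\big),\qquad N\ge M^2\ge 4.
\]
Let $g_0-\id$ be the Fourier truncation of $f-\id$ at degree $L=\lceil C_0\log N\rceil$. Let
\[
g(x)=g_0(x)+\sum_{j=1}^st_j\cos2\pi(n_jx+\varphi_j),\qquad t_j>0,\quad\sum_jt_j\le\frac1{M^2N},
\]
where the $n_j\in\{1,\dots,N\}$ and the $\varphi_j\in\T$ are independent and uniform. With probability at least $1-\delta$, the coefficient vector of $g$ is the unique solution of \eqref{BP} with $\eta=0$.
\end{theorem}

We have not optimized the logarithmic factors, and the dependence of the constants on $(f,x_0)$ is not explicit. We do not know whether Theorem \ref{thm:sums} holds within a fixed finite-parameter family such as Arnold's.

\section{Proof of Theorem \ref{thm:sums}}

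We start from the linearization theorem of Herman and Yoccoz \cite{H79,Yoc}.

\begin{theorem}\label{thm:HY}
An orientation-preserving real analytic circle diffeomorphism with Diophantine rotation number $\alpha$, in particular with $\alpha\in\cD$, is conjugate to $t\mapsto t+\alpha$ by a real analytic diffeomorphism.
\end{theorem}

If $f$ has an invariant density $h\ge\xi$, then $F(f(x)+t)\ge F(x)+\alpha+\xi t$ for $t>0$, and the reverse inequality holds for $t<0$. Hence
\begin{equation}\label{rot}
|\rot(f+t)-\rot(f)|\ge\xi|t|\qquad(t\in\R).
\end{equation}
This will allow us to use $\alpha$ as a parameter in place of $\omega$. Until the last step of the proof we fix $\alpha\in\cD$. Constants may depend on $\alpha,f_0,\theta,\varepsilon_0$.

Put $u_0=x_0$. The sequence $u=(u_l)_{l\in\Z}$ is uniformly distributed on a product of intervals $\cU$. Let $f_u$ be the map \eqref{family} with $\omega=0$. By continuity of the rotation number, Theorem \ref{thm:HY} and \eqref{rot}, there is a unique $\omega(u)\in\R$ with $\rot(f_u+\omega(u))=\alpha$. There is also a unique analytic diffeomorphism $H_u$ with
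\begin{equation}\label{conj}
f_u(H_u(t))+\omega(u)=H_u(t+\alpha),\qquad H_u(0)=u_0 .
\end{equation}
The orbit is then $x_k=H_u(k\alpha)$.

Let $\cA_\sigma$ be the space of bounded $1$-periodic holomorphic functions on $|\operatorname{Im}t|<\sigma$, with the supremum norm $\|\cdot\|_\sigma$. Choose $\sigma_0>0$ with $f_0-\id\in\cA_{\sigma_0}$ and $\theta e^{2\pi\sigma_0}<1$. Then $\cU$ is compact for the norm $|b|_*=\sum_l|b_l|e^{2\pi\sigma_0|l|}$. We write $\partial_b$ for the derivative with respect to $u$ in the direction $b$.

\begin{lemma}\label{lem:KAM}
There are $\sigma\ge\sigma_1>0$ and $\tau_0,c,C>0$ such that the following holds for every real $u$ within distance $\tau_0$ of $\cU$.
\begin{enumerate}
\item[(i)] The map $b\mapsto H_{u+b}-\id$ extends to a holomorphic map from the complex ball $|b|_*<\tau_0$ into $\cA_\sigma$, bounded by $C$.
\item[(ii)] For every real $Y\in\cA_\sigma$ and $L\ge1$ there is a real $b$, supported in $|l|\le L$, with
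\[
\sum_l|b_l|\le C\|Y\|_\sigma,\qquad\|\partial_bH_u-Y\|_{\sigma_1}\le Ce^{-cL}\|Y\|_\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $E\in\cA_\sigma$ has mean zero, then $v(t+\alpha)-v(t)=E(t)$ has a unique periodic solution with $v(0)=0$. Fourier expansion and $\|k\alpha\|\ge ck^{-2}$ give
\begin{equation}\label{cohom}
\|v\|_{\sigma-\delta}\le C\delta^{-3}\|E\|_\sigma .
\end{equation}

Part (i) follows from the classical Newton scheme \cite{Arn,Mos}, which we recall. Fix $u\in\cU$ and a closed strip on which $H_u$ is holomorphic, $|\operatorname{Im}H_u|\le\sigma_0/4$ and $\operatorname{Re}H_u'>0$. Given an approximate solution $(\omega,H)$ with error $E=f_{u+b}\circ H+\omega-H(\cdot+\alpha)$, solve
\[
v(t+\alpha)-v(t)=\frac{E(t)+\zeta}{H'(t+\alpha)},\qquad v(0)=0,
\]
where the constant $\zeta$ makes the mean of the right side vanish. The pair $(\omega+\zeta,H+H'v)$ has error $E'v+O(|H'v|^2)$. On a strip narrower by $2\delta$, the new error is at most $C\delta^{-6}\|E\|^2$, and $\omega,H,H'$ change by at most $C\delta^{-4}\|E\|$.

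Start from $(\omega(u),H_u+b_0)$, whose error is $O(|b|_*)$, and let $\delta$ decrease geometrically. The iteration converges uniformly for small $b$ on a strip of half the initial width. All iterates are holomorphic in $b$ and real for real $b$. By uniqueness, the limit is $H_{u+b}$ for real $b$. Compactness of $\cU$ makes the constants uniform. After decreasing $\sigma$, we may also assume that $H_u'$, $1/H_u'$ and $H_u^{-1}-\id$ are uniformly bounded in $\cA_\sigma$.

For (ii), write $H=H_u$ and differentiate \eqref{conj}. The function $V=\partial_bH_u$ satisfies
\begin{equation}\label{lin}
\frac{V}{H'}(t+\alpha)-\frac{V}{H'}(t)=\frac{P(H(t))+\mathrm{const}}{H'(t+\alpha)},\qquad V(0)=b_0,
\end{equation}
where $P=f_{u+b}-f_u$. The function $Y$ satisfies an equation of the same form with $b_0=Y(0)$ and with $P$ replaced by
\[
P_Y=\big(Y(\cdot+\alpha)-H'(\cdot+\alpha)\,Y/H'\big)\circ H^{-1}.
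\]
This function is bounded by $C\|Y\|_\sigma$ on a strip of fixed width. Take $b_0=Y(0)$, and let $b_l$, $0<|l|\le L$, be the cosine and sine coefficients of $P_Y$. Then $V-Y$ vanishes at $0$ and solves \eqref{lin} with $P$ replaced by minus the Fourier tail of $P_Y$. On a narrower strip this tail is $O(e^{-cL}\|Y\|_\sigma)$, and \eqref{cohom} finishes the proof.
\end{proof}

For $t,t'\in\T^r$ define
\[
\delta(t,t')=\max_{1\le l\le r}\Big|\sum_{i=1}^r\big(e(lt_i)-e(lt_i')\big)\Big|.
\]
In what follows, it is essential that all constants grow at most exponentially in $r$.

\begin{lemma}\label{lem:newton}
For all $r\ge1$, $t,t'\in\T^r$, $1\le i\le r$ and $E\in\cA_{\sigma_1}$,
\begin{align}
\prod_{j=1}^r\|t_i'-t_j\|&\le\delta(t,t'),\label{sep}\\
\Big|\sum_{j=1}^r\big(E(t_j)-E(t_j')\big)\Big|&\le C^r\delta(t,t')\,\|E\|_{\sigma_1}.\label{test}
\end{align}
\end{lemma}

\begin{proof}
Both claims are trivial if $\delta=\delta(t,t')>1$, so let $\delta\le1$. Put $Q(z)=\prod_j(1-e(t_j)z)$, and define $\tilde Q$ in the same way from $t'$. As power series,
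\[
Q(z)=\tilde Q(z)\exp\Big(-\sum_{l\ge1}\frac{z^l}{l}\sum_j\big(e(lt_j)-e(lt_j')\big)\Big).
\]
The coefficients of $z,\dots,z^r$ in the exponential are dominated by those of $(1-z)^{-\delta}$, which are at most $\delta$. Thus the coefficients of $Q-\tilde Q$ have $\ell_1$-norm at most $r2^r\delta\le4^r\delta$. Evaluating at $z=e(-t_i')$ and using $|1-e(x)|\ge4\|x\|$ gives \eqref{sep}.

Write $E(t)=E_1(e(-t))$. The sum in \eqref{test} equals
\[
\frac1{2\pi i}\oint E_1\,\frac{Q'\tilde Q-Q\tilde Q'}{Q\tilde Q}\,dz,
\]
taken over the boundary of the annulus $|\log|z||<\pi\sigma_1$. There the numerator is at most $C^r\delta$ and the denominator is at least $c^r$ in modulus.
\end{proof}

We can now reduce moments of exponential sums to a counting problem. For a finite set $Z\subset\T$ put
\[
S_n(Z)=\sum_{t\in Z}e(nH_u(t)).
\]

\begin{lemma}\label{lem:moment}
There is $A\ge1$ such that for all $r,n\ge1$, $W\ge3$ and all sets $Z_1,\dots,Z_r\subset\T$ with at most $W$ elements each,
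\[
\E\prod_{i=1}^r|S_n(Z_i)|^2\le A^r\,\#\Big\{(t,t')\in\Big(\prod_iZ_i\Big)^2:\ \delta(t,t')\le\frac{A^r\log W}{n}\Big\}.
\]
\end{lemma}

\begin{proof}
Fix $t,t'$ with $\delta=\delta(t,t')>0$ and a real $u$ within $\tau_0$ of $\cU$. Write $m(E)=\sum_i(E(t_i)-E(t_i'))$ and $\Phi(b)=m(H_{u+b}-H_u)$.

One of the functions $Y=\cos2\pi l(\cdot)$ or $Y=\sin2\pi l(\cdot)$ with $l\le r$ has $|m(Y)|\ge\delta/2$, and $\|Y\|_\sigma\le C^r$. Apply Lemma \ref{lem:KAM}(ii) with $L=C_1r$. If the integer $C_1$ is large, \eqref{test} shows that the resulting direction $b$ satisfies $|m(\partial_bH_u)|\ge\delta/4$ and $\sum|b_l|\le C^r$. Hence some coordinate $|l|\le L$ has
\[
\gamma:=\Big|\frac{\partial\Phi}{\partial b_l}(0)\Big|\ge C^{-r}\delta .
\]

From now on $b$ ranges over vectors supported in $[-L,L]$. By Lemma \ref{lem:KAM}(i) and \eqref{test}, $|\Phi|\le C^r\delta$ on a polydisc of radius $C^{-r}$. By Cauchy's estimates there is a constant $C_2$, independent of $r,t,t',u$, such that with $\tau=C_2^{-r}$ the derivative $\partial\Phi/\partial b_l$ differs from its value at $0$ by at most $\gamma/2$ on the polydisc of radius $2\tau$. We enlarge $C_2$ so that also $\tau\le\min(1/2,\varepsilon_0\theta^L)$ and $(2L+1)\tau e^{2\pi\sigma_0L}<\tau_0$.

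Let $K=2r\log W$. Let the coordinates of $b$ be independent, with density proportional to $\exp(-Kx^2/\tau^2)$ on $[-\tau,\tau]$. The normalizing integral is at least $\tau/\sqrt K$. We claim that
\begin{equation}\label{nonstat}
|\E_b\,e(n\Phi(b))|\le3W^{-r}\qquad\text{if }n\gamma\tau\ge K.
\end{equation}
Fix all coordinates except $b_l$. By symmetry assume $\partial\Phi/\partial b_l(0)>0$. Since $\Phi$ is real for real $b$, we have $\operatorname{Im}\Phi\ge\gamma y/2$ at $b_l=x+iy$ for $|x|\le\tau$ and $0\le y\le\tau/2$. Move the integral over $[-\tau,\tau]$ to the other three sides of this rectangle. On the vertical sides the integrand is at most $e^{-3K/4}$. On the top it is at most $e^{K/4-\pi n\gamma\tau/2}\le e^{-3K/4}$. The normalized integral is therefore at most $3\sqrt Ke^{-3K/4}\le3e^{-K/2}$, which is \eqref{nonstat}. If $A$ is large, the hypothesis of \eqref{nonstat} holds whenever $\delta>A^r\log W/n$.

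Let $\cU^+$ be obtained from $\cU$ by extending the intervals with $|l|\le L$ by $\tau$ at both ends. This increases the volume by a factor of at most $2^{2L+1}$, and $\cU-b\subset\cU^+$. For every nonnegative function $\Psi$ we thus have
\[
\E\,\Psi(u)\le2^{2L+1}\sup_{u\in\cU^+}\E_b\Psi(u+b).
\]
Apply this to $\Psi=\prod|S_n(Z_i)|^2$ and expand the product as a sum over $(t,t')$. Each pair counted in the lemma contributes at most $1$. By \eqref{nonstat}, the other pairs together contribute at most $3W^{-r}\prod|Z_i|^2\le3\prod|Z_i|$. This is three times the number of pairs with $t=t'$, so the lemma follows after enlarging $A$.
\end{proof}

The following estimate for high frequencies is the core of the proof.

\begin{lemma}\label{lem:high}
There is $C$ such that the following holds for $W\ge3$, $\lambda\ge C$ and every $1/W$-separated set $Z\subset\T$. With probability at least $1-C\lambda^{-6}$,
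\[
|S_n(Z)|\le C\lambda\,W^{2/3}\log W\,\log n\qquad\text{for all integers }n\ge W^{4/3}.
\]
\end{lemma}

\begin{proof}
Put $T=\lambda W^{2/3}\log W$. Given $n\ge W^{4/3}$, call a half-open dyadic arc $I$ \emph{heavy} if $|S_n(Z\cap I)|>T$. An arc of length $w$ contains at most $1+wW$ points of $Z$. Heavy arcs therefore have length $w\ge T/(2W)$, and we consider only such lengths. There are $O(\log W)$ of them, and each such arc contains at most $2wW$ points.

By a \emph{family} we mean a tuple $(I_1,\dots,I_r)$ of dyadic arcs of a common length $w$, at mutual distances at least $w$. Set
\[
D_i=\prod_{j\ne i}\dist(I_i,I_j),\qquad\delta_r=\frac{A^r\log W}{n}.
\]
The family is \emph{rigid} if $D_i>2W\delta_{r+1}$ for all $i$. It is \emph{critical} if it is not rigid but becomes rigid when any one arc is removed. For $\lambda>4A^3$ we have $w>2W\delta_3$, because $n\ge W^{4/3}$. So families of one or two arcs are rigid, and every non-rigid family contains a critical one with $r\ge3$.

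By \eqref{sep}, any $t,t'\in\prod_i(Z\cap I_i)$ satisfy
\begin{equation}\label{rigid}
\|t_i-t_i'\|\le\delta(t,t')/D_i .
\end{equation}
We use this to count the pairs with $\delta(t,t')\le\delta_r$. By Lemma \ref{lem:moment} and Markov's inequality, the probability that all arcs of the family are heavy is at most $A^rT^{-2r}$ times their number.

\emph{Rigid families.} Here \eqref{rigid} forces $t=t'$, so there are at most $(2wW)^r$ pairs. We only use rigid families of size
\[
r=R(n):=\lceil3\log n/\log W\rceil\ge4 .
\]
At most $W^{r/3}$ frequencies have $R(n)=r$, and there are at most $w^{-r}$ families for each $w$. Summed over these frequencies, lengths and families, the probability is at most
\[
C\log W\cdot W^{r/3}\,(2AW)^r\,T^{-2r}\le(C/\lambda^2)^r .
\]

\emph{Critical families.} Number the arcs so that $D_1\le2W\delta_{r+1}$. Given $t$, inequality \eqref{rigid} leaves at most
\[
1+2W\delta_r/D_1\le4W\delta_{r+1}/D_1
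\]
choices for $t_1'$. Once $t$ and $t_1'$ are fixed, the rest of $t'$ is determined. Indeed, two completions are $(r-1)$-tuples whose power sums differ by at most $2\delta_r$. They coincide by \eqref{rigid} applied to the rigid family $(I_2,\dots,I_r)$. So there are at most $(2wW)^r\,4W\delta_{r+1}/D_1$ pairs.

For a fixed arc $I_1$, the sum of $1/\dist(I_1,I)$ over the admissible arcs $I$ is at most $Cw^{-1}\log W$. The sum of $1/D_1$ over all families is therefore at most $w^{-r}(C\log W)^{r-1}$. For given $n,w,r$, a critical family of heavy arcs thus exists with probability at most
\[
\frac{C^rW^{r+1}(\log W)^r}{n\,T^{2r}} .
\]
Since $D_1\ge W^{-r}$, critical families of size $r$ exist only for $n\le W^{Cr}$. Summing over $n$ and $w$ gives
\[
C^rW^{r+1}(\log W)^{r+2}\,T^{-2r}\le(C/\lambda^2)^r,
\]
where we used $r+1\le4r/3$ for $r\ge3$.

We sum both bounds over $r\ge3$. Outside an event of probability $C\lambda^{-6}$, there is no $n\ge W^{4/3}$ with a family of $R(n)$ heavy arcs. Then there are at most $3R(n)$ heavy arcs of each length. Starting from $\T$, bisect every heavy arc and stop at arcs that are not heavy. This partitions $\T$ into $O(R(n)\log W)=O(\log n)$ arcs, each of which contributes at most $T$ to $S_n(Z)$.
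\end{proof}

Low frequencies are handled by stationary phase.

\begin{lemma}\label{lem:low}
For almost every $u$ there is $C_u$ such that for all $M,n\ge1$
\[
\Big|\sum_{k<M}e(nH_u(k\alpha))-M\int_\T e(nH_u(t))\,dt\Big|\le C_u\big(M^{2/3}+n^{1/2}\big)\log^3(2n).
\]
\end{lemma}

\begin{proof}
We first show that $H_u''$ almost surely has only simple zeros. For $Y=\cos2\pi(\cdot)$ and $Y=\sin2\pi(\cdot)$, the two vectors $(Y''(t),Y'''(t))$ have a nonzero determinant independent of $t$. Fix a large $L$ and all $u_l$ with $|l|>L$. By Lemma \ref{lem:KAM}(ii), the map
\[
\big((u_l)_{|l|\le L},t\big)\mapsto\big(H_u''(t),H_u'''(t)\big)
\]
is a submersion. Its zero set has dimension $2L$ and projects to a null set in $\R^{2L+1}$. Fubini's theorem proves the claim.

Fix such an $H=H_u$, and let constants depend on it. Expand $e(nH(t))=\sum_lc_le(lt)$. The quantity to be estimated is $|\sum_{l\ne0}c_lB_l|$, where
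\[
B_l=\sum_{k<M}e(kl\alpha),\qquad|B_l|\le\min\big(M,\|l\alpha\|^{-1}\big).
\]
For a large constant $C_3$, a contour shift gives $|c_l|\le e^{-c|l|}$ when $|l|>C_3n$. These terms contribute $O(1)$.

Let $|l|\le C_3n$. Let $\rho$ be the distance from $l/n$ to the finite set of critical values of $H'$, and put $\rho_1=\max(\rho,n^{-2/3})$. We claim that
\begin{equation}\label{vdC}
|c_l|\le Cn^{-1/2}\rho_1^{-1/4}.
\end{equation}
Remove from $c_l=\int e(nH(t)-lt)\,dt$ the intervals of radius $c\sqrt{\rho_1}$ around the zeros of $H''$. On the rest $|H''|\ge c'\sqrt{\rho_1}$, and van der Corput's second derivative test gives the bound \eqref{vdC}. If $\rho\le n^{-2/3}$, the removed intervals have length $O(n^{-1/3})$. Otherwise $|H'-l/n|\ge\rho/2$ on them, provided $c$ is small, and the first derivative test gives $C/(n\rho)\le Cn^{-1/2}\rho^{-1/4}$. This proves \eqref{vdC}.

Group the indices $l\ne0$ according to $U\le n\rho_1<2U$, where $U=2^jn^{1/3}\le Cn$ and $j\ge0$. Each group lies in boundedly many intervals of length $4U$. Within one interval the points $l\alpha$ are $c/(U\log^2(2n))$-separated modulo $1$. Apart from the two terms nearest to $0$, the $|B_l|$ therefore sum to at most $CU\log^3(2n)$. Each of these two terms is at most
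\[
\min\big(M,Cn\log^2(2n)\big)\le CM^{2/3}n^{1/3}\log(2n).
\]
The total is at most
\[
C\log^3(2n)\sum_U(nU)^{-1/4}\big(M^{2/3}n^{1/3}+U\big)\le C\big(M^{2/3}+n^{1/2}\big)\log^3(2n).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
For every $\alpha\in\cD$ and almost every $u$, the pair $(f_u+\omega(u),u_0)$ is incoherent.
\end{corollary}

\begin{proof}
The invariant density $h=(H_u^{-1})'$ is positive and analytic, and $\int e(nH_u)\,dt=\int e(nx)h\,dx$. Let $J$ be large. For $0\le i\le J$, divide $\{0,\dots,2^J-1\}$ into $2^{J-i}$ blocks of length $2^i$. The points $k\alpha$ of one block are $1/W_i$-separated, where $W_i=C2^iJ^2$. Apply Lemma \ref{lem:high} to each block with $\lambda_i=J^{1/3}2^{(J-i)/3}$. The total failure probability is at most
\[
C\sum_i2^{J-i}\lambda_i^{-6}\le CJ^{-2}.
\]
By the Borel--Cantelli lemma, almost surely no block fails once $J$ is large enough.

For $2^{J-1}<M\le2^J$, the set $\{0,\dots,M-1\}$ is a union of blocks of distinct lengths. For $n\ge W_J^{4/3}$ we obtain
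\[
\Big|\sum_{k<M}e(nx_k)\Big|\le C\sum_i\lambda_iW_i^{2/3}J\log n\le CM^{2/3}J^{8/3}\log n,
\]
and the main term in \eqref{sums} is $O(M/n)=O(1)$. For $1\le n<W_J^{4/3}$, Lemma \ref{lem:low} gives the bound $C_uM^{2/3}J^{13/3}$. Negative $n$ follow by conjugation, and the finitely many remaining $M$ are absorbed in the constant.
\end{proof}

It remains to return from $\alpha$ to $\omega$. By Corollary \ref{cor} and Fubini's theorem, for almost every $u$ the set
\[
\mathcal N_u=\{\alpha:\ \alpha\notin\cD\text{ or the conclusion of Corollary \ref{cor} fails at }(\alpha,u)\}
\]
is null. Let $\mathcal E_j$ be the closed set of $(\omega,u)$ for which $f=f_u+\omega$ satisfies \eqref{rot} with $\xi=1/j$. On each $u$-section of $\mathcal E_j$, the map $\omega\mapsto\rot(f_u+\omega)$ has a Lipschitz inverse. The preimage of $\mathcal N_u$ in this section is therefore null. Incoherence is a Borel condition, so by Fubini's theorem it holds almost everywhere on $\bigcup_j\mathcal E_j$. This union contains all parameters with an invariant density bounded from below, and Theorem \ref{thm:sums} follows. \qed

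\section{Proof of Theorem \ref{thm:upper}}

By \eqref{drift} we have $|\tilde y_k-x_k|\le CM\|g-f\|_\infty+\eta$. Together with \eqref{sums} this gives
\begin{align*}
\mu&:=\max_{|n|\le2N}\Big|\frac1M\sum_{k<M}e(n\tilde y_k)-\int_\T e(nx)h\,dx\Big|\\
&\le C'M^{-1/3}(\log M)^4\log N+C'N\big(M\|g-f\|_\infty+\eta\big).
\end{align*}
With suitable constants in \eqref{cubic} and \eqref{near}, we get $\mu\le\xi/(32s)$. If $|S|\le s$ and $\|v_{S^c}\|_1\le3\|v_S\|_1$, then $\|v\|_1^2\le16s\|v\|_2^2$. Hence
\begin{equation}\label{RE}
\frac1M\|Gv\|_2^2\ge\int_\T\Big|\sum_nv_ne(nx)\Big|^2h\,dx-\mu\|v\|_1^2\ge\frac\xi2\|v\|_2^2 ,
\end{equation}
which proves the RE condition.

Apply Bernstein's inequality to the difference between $g$ and the Fourier truncation of $f$ at degree $N$. Since $f$ is analytic and $N$ is large, \eqref{near} yields $\|g'\|_\infty\le\|f'\|_\infty+1$. The entries of $d-Ga$ are $\tilde y_{k+1}-g(\tilde y_k)$, so they are at most $\kappa\eta$ in modulus. Thus $a$ is feasible in \eqref{BP}. The vector $v=\hat a-a$ then satisfies $\|v_{S^c}\|_1\le\|v_S\|_1$ for $S=\operatorname{supp}a$, and $\|Gv\|_2\le2\kappa\eta\sqrt M$. The error bound follows from \eqref{RE}. \qed

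\section{Proof of Theorem \ref{thm:lower}}

Let $x_*$ be a maximum point of $h$, so that $h(x_*)\ge1$ and $h'(x_*)=0$. Dirichlet's theorem gives $\Delta\le1/M$, hence $N\ge CM^2$.

\begin{lemma}\label{lem:AP}
For every $0<\varepsilon<1/10$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $h$, such that the following holds if $N\ge C_\varepsilon M/\Delta$. There are $w\in(0,\varepsilon)$ and an integer $m$ with
\[
1/w\le C_\varepsilon M^{1/3},\qquad10/(\varepsilon w)\le m\le C_\varepsilon M,
\]
such that for every orbit $(y_k)$ of every map $g$ with $\|g-f\|_\infty\le2/N$ there is $\varphi\in\R$ with
\[
\|my_k-\varphi\|\le\varepsilon\qquad\text{whenever }0\le k<M\text{ and }\|y_k-x_*\|\le w .
\]
\end{lemma}

\begin{proof}
Choose $0<c\le\varepsilon/4$ with $c^3\|h''\|_\infty/6\le\varepsilon/4$, and an integer $Q_0$ with $cQ_0^{2/3}\ge10/\varepsilon$. Dirichlet's theorem, applied to $Q_0\alpha$, gives an integer $Q$ with
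\[
Q_0\le Q\le Q_0\lceil4M/\varepsilon\rceil,\qquad\|Q\alpha\|\le\varepsilon/(4M).
\]
Put $w=cQ^{-1/3}$ and $m=\lceil Qh(x_*)\rceil$. These satisfy the stated bounds. By \eqref{drift}, for $k<M$ and $C_\varepsilon$ large,
\[
\|QF(y_k)-QF(x_0)\|\le\varepsilon/4+2\|h\|_\infty QM/N\le\varepsilon/2 .
\]
Since $F''(x_*)=0$, Taylor's formula gives, for $|y-x_*|\le w$,
\[
|QF(y)-QF(x_*)-m(y-x_*)|\le w+Q\|h''\|_\infty w^3/6\le\varepsilon/2 .
\]
The claim follows with $\varphi=mx_*+Q(F(x_0)-F(x_*))$.
\end{proof}

We fix a small absolute constant $\varepsilon$ and put $\ell=\lceil1/(\varepsilon w)\rceil$. Then $\ell=O(M^{1/3})$ and $m\ge5\ell$. Write $e_n(x)=e(nx)$, and let $\|\cdot\|_A$ be the $\ell_1$-norm of the Fourier coefficients. The normalized Fej\'er kernel $K_j(x)=\big(\frac{\sin\pi jx}{j\sin\pi x}\big)^2$ has degree less than $j$ and satisfies
\[
K_j(0)=\|K_j\|_A=1,\qquad0\le K_j(x)\le(2j\|x\|)^{-2}.
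\]

\begin{proof}[Proof of (a)]
Let $n_j=\lfloor N/2\rfloor+jm$ and $(\beta_0,\beta_1,\beta_2)=(1,1,-1)$. Define
\[
q=2\operatorname{Re}\sum_{j=0}^2\beta_j\sum_{|l|\le\ell}e(-lx_*)\,e_{n_j+l}.
\]
The frequencies $n_j+l$ are distinct and lie in $(N/4,3N/4)$, so they do not occur in $g_0$. Take $t>0$ so small that $g=g_0+tq$ is a diffeomorphism with $\|g-f\|_\infty\le2/N$.

Suppose that its coefficient vector $a$ solves \eqref{BP} for some $x_0$. By convex duality there is a functional $\Lambda(v)=\sum_{k<M}\lambda_kv(y_k)$ with
\[
|\Lambda(e_n)|\le1\quad(|n|\le N),\qquad\Lambda(e_n)=\overline{a_n}/|a_n|\quad(a_n\ne0).
\]
By \eqref{drift}, the points $y_k$ are separated modulo $1$ by at least $\Delta/(2\|h\|_\infty)\ge2/N$. Hence $\sum_{k\ne j}K_N(y_k-y_j)\le1/2$. Testing $\Lambda$ on $K_N(\cdot-y_j)$, where $|\lambda_j|$ is maximal, gives $\max_k|\lambda_k|\le2$. Consequently every $v=\sum v_ne_n$ with $\|v\|_A<\infty$ satisfies
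\begin{equation}\label{Lambda}
|\Lambda(v)|\le\|v\|_A+2M\sum_{|n|>N}|v_n| .
\end{equation}

Let $\chi(x)=\max(0,1-\|x-x_*\|/w)$. Its Fourier coefficients satisfy $\chi_l=|\chi_l|e(-lx_*)$, $\sum|\chi_l|=1$ and $|\chi_l|\le1/(\pi^2wl^2)$. In particular $\sum_{|l|>\ell}|\chi_l|\le\varepsilon$. Let $\psi$ be $1-e(y)$ times a smooth cutoff at scale $\varepsilon$, chosen so that $\psi(y)=1-e(y)$ for $\|y\|\le\varepsilon$. Then
\[
\|\psi\|_A\le\|\psi\|_{L^2}+\|\psi'\|_{L^2}\le C_4\sqrt\varepsilon
\]
with an absolute constant $C_4$. For the functions $e_{n_j}\chi$ and $e_{n_j}\chi\,\psi(m\cdot-\varphi)$, the coefficients outside $[-N,N]$ have $\ell_1$-norm $O_\varepsilon(1/(wN)+m/N)$. For these functions the last term in \eqref{Lambda} is therefore $O_\varepsilon(M^2/N)$, which is at most $\varepsilon$ if $C$ is large.

Put $\Gamma_j=\Lambda(e_{n_j}\chi)$. Since $\Lambda(e_{n_j+l})=\beta_je(lx_*)$ for $|l|\le\ell$, we get
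\[
|\Gamma_j-\beta_j|\le3\varepsilon\qquad(j=0,1,2).
\]
By Lemma \ref{lem:AP}, the functions $\chi(x)(1-e(mx-\varphi))$ and $\chi(x)\psi(mx-\varphi)$ agree at all sample points. Therefore
\[
|\Gamma_j-e(-\varphi)\Gamma_{j+1}|=\big|\Lambda\big(e_{n_j}\chi\,\psi(m\cdot-\varphi)\big)\big|\le C_4\sqrt\varepsilon+\varepsilon\qquad(j=0,1).
\]
It follows that both $|1-e(-\varphi)|$ and $|1+e(-\varphi)|$ are at most $C_4\sqrt\varepsilon+7\varepsilon$. This is impossible for small $\varepsilon$.

So some feasible $z$ has $\|z\|_1<\|a\|_1$. Then $v=z-a$ is a nonzero vector in the kernel of $G$ with $\|v_{S^c}\|_1\le\|v_S\|_1$ for $S=\operatorname{supp}a$, and the RE condition fails.
\end{proof}

\begin{proof}[Proof of (b)]
Apply Lemma \ref{lem:AP} to $y_k=g_0^k(x_0)$. Choose $\bar x$ with $|\bar x-x_*|\le1/m\le w/2$ and $\sin^2\pi(m\bar x-\varphi)=1$. Put
\[
q(x)=\big(K_\ell(x-\bar x)\,\sin^2\pi(mx-\varphi)\big)^J .
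\]
Then $0\le q\le q(\bar x)=1$. The degree of $q$ is at most $2Jm\le N$, and $q$ has at most $(2J\ell+1)(2J+1)$ terms. Let $k<M$. If $\|y_k-x_*\|>w$, then $K_\ell(y_k-\bar x)\le1/4$. Otherwise $\sin^2\pi(my_k-\varphi)\le(\pi\varepsilon)^2\le1/4$. In both cases $q(y_k)\le4^{-J}$.

Let $g_1=g_0+tq$ and $z_k=g_1^k(x_0)$. Bernstein's inequality gives $\|g_1-f\|_{C^1}=O(1/N)$, so $F\circ g_1\circ F^{-1}$ has derivative $1+O(1/N)$. Thus
\[
|F(z_{k+1})-F(y_{k+1})|\le(1+C'/N)\,|F(z_k)-F(y_k)|+\|h\|_\infty4^{-J}t .
\]
Iterating this at most $M\le N$ times proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:random}}

Once \eqref{sums} is available, we can follow the analysis of random supports due to Tropp \cite{Tr08} and Cand\`es and Plan \cite{CP}. We give the details because the frequencies come in pairs, the low modes are not random, and the sample points depend on $g$. We use the matrix Chernoff bound \cite[Theorem 5.1.1]{Tr15}: independent positive semidefinite $D\times D$ matrices with $\|X_j\|\le B$ satisfy
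\begin{equation}\label{chernoff}
\E\Big\|\sum_jX_j\Big\|\le2\Big\|\sum_j\E X_j\Big\|+B\log D .
\end{equation}
Choose $C_0$ so that $\|g_0-f\|_\infty\le N^{-2}$. Below, implied constants depend only on $(f,x_0)$.

Rescaling the rows of $G$ and $d$ does not change \eqref{BP} when $\eta=0$. Let the weights $p_k$ be proportional to $1/h(x_k)$ with $\sum_{k<M}p_k=1$. We first work along the orbit of $f$, with the unit vectors
\[
v_n=\big(\sqrt{p_k}\,e(nx_k)\big)_{k<M},\qquad|n|\le N .
\]
Expanding the analytic function $1/h$ in a Fourier series and applying \eqref{sums} to each term gives
\[
|\langle v_n,v_{n'}\rangle|\lesssim\mu:=M^{-1/3}(\log N)^5\qquad(n\ne n').
\]
The points $x_k$ are $c/M^2$-separated and $N\ge M^2$. The large sieve inequality \cite{MV} therefore gives $\sum_{n=1}^N|\sum_kz_ke(\pm nx_k)|^2\lesssim N\|z\|_2^2$, and so
\[
\|\E\,v_{\pm n_j}v_{\pm n_j}^*\|\lesssim1/M .
\]
Put $\vartheta=s/M+\mu^2\log N$. By taking $C$ large we can make $\vartheta\log N$, $(s+L)/M$ and $1/N$ as small as we wish.

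Let $S_0$ be the coefficient support of $g_0$ and $S=S_0\cup\{\pm n_j\}$. Let $\mathcal E$ be the event that the $n_j$ are distinct and larger than $L$, and that
\begin{equation}\label{local}
\sum_{n'\in S\setminus\{n\}}|\langle v_n,v_{n'}\rangle|^2\le C_5\vartheta\qquad\text{for all }|n|\le N .
\end{equation}
The set $S_0$ contributes $O(L\mu^2)$ to this sum. The rest is bounded by a sum of $s$ independent terms of size $O(\mu^2)$ with total mean $O(s/M)$. For a suitable constant $C_5$, the scalar Chernoff bound and a union bound show that $\mathcal E$ fails with probability $O((s^2+sL+1)/N)$, which is small.

Let $V_S$ have columns $v_n$, $n\in S$. We show that $\|V_S^*V_S-I\|\le1/2$ with probability close to $1$. On $\mathcal E$, the rows and columns indexed by $S_0$ contribute $O(\sqrt{L\vartheta})$ in Frobenius norm. The entries linking $n_j$ to $-n_j$ contribute $O(\mu)$ in operator norm. The remaining matrix $\Gamma$ consists of the $2\times2$ blocks linking $\pm n_j$ to $\pm n_{j'}$ for $j\ne j'$.

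For $\mathcal J\subset\{1,\dots,s\}$, let $B_{\mathcal J}$ have columns $v_{\pm n_j}$, $j\in\mathcal J$. The matrix $\Gamma$ is four times the average, over all $\mathcal J$, of its restriction $B_{\mathcal J}^*B_{\mathcal J^c}$. Condition on $B_{\mathcal J}$ and write
\[
\|B_{\mathcal J}^*B_{\mathcal J^c}\|^2=\Big\|\sum_{j\notin\mathcal J}X_j\Big\|,\qquad
X_j=B_{\mathcal J}^*\big(v_{n_j}v_{n_j}^*+v_{-n_j}v_{-n_j}^*\big)B_{\mathcal J}.
\]
On $\mathcal E$ we have $\|X_j\|\le2C_5\vartheta$. Apply \eqref{chernoff} to the conditionally independent matrices $X_j\mathbf 1\{\|X_j\|\le2C_5\vartheta\}$. Another application of \eqref{chernoff} gives $\E\|B_{\mathcal J}\|^2\lesssim\log N$. Hence
\[
\E\,\mathbf 1_{\mathcal E}\|B_{\mathcal J}^*B_{\mathcal J^c}\|^2\lesssim\frac sM\,\E\|B_{\mathcal J}\|^2+\vartheta\log N\lesssim\vartheta\log N .
\]
Thus $\E\,\mathbf 1_{\mathcal E}\|\Gamma\|\lesssim\sqrt{\vartheta\log N}$, and Markov's inequality gives the claim.

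Fix frequencies for which $\mathcal E$ holds and $\|V_S^*V_S-I\|\le1/2$. For $n\notin S$ put
\[
\zeta_n=\big\langle(V_S^*V_S)^{-1}V_S^*v_n,\ \operatorname{sgn}a_S\big\rangle .
\]
By \eqref{local}, the first vector has norm $O(\sqrt\vartheta)$. The coordinates in $S_0$ contribute $O(\sqrt{L\vartheta})\le1/4$. The other signs are $e(\pm\varphi_j)$. By Hoeffding's inequality they contribute at most $1/4$, except with probability $4e^{-c/\vartheta}\le N^{-3}$. So with probability at least $1-\delta$ all these events hold and $\max_{n\notin S}|\zeta_n|\le1/2$.

Finally we replace $x_k$ by the true states $y_k$, keeping the weights. By \eqref{drift} we have $|y_k-x_k|\lesssim1/(MN)$, so each $v_n$ changes by $O(1/M)$ in norm. Then $V_S$ changes by $O(\sqrt{|S|}/M)$ and remains injective. Each $\zeta_n$ changes by $O(|S|/M)\le1/4$. Injectivity of $V_S$ together with $|\zeta_n|<1$ for all $n\notin S$ implies that $a$ is the unique $\ell_1$-minimizer \cite[Corollary 4.28]{FR}. \qed

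\end{document}
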